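# A Short Proof of the Strategic Hinge Bound, and the Limits of Its Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized strategic classification allows users to respond to a classifier according to arbitrary utilities, costs, and side information. The main theorem of Levanon and Rosenfeld (2022) asserts that, in every such setting, minimizing their strategic hinge loss gives a dimension-free generalization bound. We show that this statement is false for two independent reasons, so it cannot be proved at its printed strength. We then give a short proof of a corrected theorem, which applies to all response models and has an explicit complexity term. The proof treats the norm of the classifier as a truncation level, and needs no union bound over scales. For every rotation-symmetric response model, it recovers the published inequality with smaller constants, once a logarithm is repaired at small norms. This covers all the models for which the original paper derives a closed-form loss.

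## 1. Introduction

People who are evaluated by a classifier may change their features in response to it. Levanon and Rosenfeld (2022), henceforth LR, introduced *generalized strategic classification* (GSC) to describe a wide range of such behavior. They also proposed a margin for this setting: the distance by which a user's original features must change before her eventual prediction changes. Their Theorem 1 states that the resulting hinge loss generalizes essentially as well as the ordinary one, whatever users want and know.

Can this be proved more simply? As printed, it cannot be proved at all. A small change in a classifier can cause a large change in what users want, and a learner can exploit this to memorize random labels with a large margin. We give an example in which every minimizer has norm one, zero training loss, and test error $1/2$. A second example shows that the logarithmic term is incorrect at small norms, even when nobody moves.

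Our positive results therefore fall short of the printed statement in two respects: the explicit rate needs a condition on the responses, and the logarithm needs a floor. We first prove a bound for *all* of GSC, in terms of the complexity of the strategic margins. We then bound this complexity for all responses that respect the symmetry of Euclidean space.

The simplification comes from one identity. After division by $\|w\|$ and removal of a constant, the hinge loss is minus the margin truncated at $1/\|w\|$. Classifiers of all norms therefore fit into a single bounded class, and one application of the standard Rademacher inequality handles them together. We use the same two learning-theoretic tools as LR. We do not need their separating comparator, their sequence of nested balls, or their union bound.

### 1.1 Related work

Strategic classification in its present form is due to Hardt et al. (2016). For its generalized version, LR adapt the usual route to norm-dependent bounds: prove a bound on each ball, then take a union over radii (see Shalev-Shwartz and Ben-David, 2014, Ch. 26).

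The closest work is that of Rosenfeld and Rosenfeld (2024). They noticed a missing term in LR's calculation for Euclidean costs, and gave a corrected bound for norm-based costs over a fixed bounded set of classifiers. Their theorem does not address arbitrary utilities or a data-dependent norm.

It is known that strategic behavior can destroy learnability. Sundaram et al. (2021) show this for linear classifiers with user-specific costs, and Filmus et al. (2026) for a class of VC dimension one. Our first counterexample uses the same general idea of encoding labels in responses. In addition, it must control the margin, the norm, and the exact regularized minimizer.

Two devices in our proofs are borrowed. Adding a scalar threshold to a function class and then applying contraction is how Lee et al. (2020, Lemma 3) analyze risk measures such as conditional value-at-risk. We use it to remove the union bound over norms. The representation of angles by random hyperplanes is classical; see Goemans and Williamson (1995, Lemma 3.2).

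## 2. Strategic Margins in GSC

We first fix the model, and then state the claim under study.

### 2.1 Responses and losses

An example is a triple $s=(x,z,y)$ of features $x\in\mathcal X\subseteq\mathbb R^d$, side information $z$, and a label $y\in\{\pm1\}$. The sample consists of $m$ independent draws from a distribution $D$ under which $\|x\|\le r$. LR take $r=\max_{x\in\mathcal X}\|x\|$, but compute their closed-form losses in all of $\mathbb R^d$. Our assumption covers both readings.

For $w\ne0$, put $\bar w=w/\|w\|$ and $h_w(x)=\operatorname{sign}(w^\top x)$, with $\operatorname{sign}(0)=1$. As in LR's formulas, there is no intercept. Given a perceived utility $\tilde u$ and a cost $c$, a user's response and her resulting prediction are

$$
\Delta_w(x,z)\in\operatorname*{argmax}_{x'\in\mathcal X}\ \tilde u_{h_w}(x',z)-c(x,x'),
\qquad
p_w(x,z)=h_w(\Delta_w(x,z)).
$$

**Definition 1.** The *strategic distance*, *signed margin*, and *generalized strategic hinge* are

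$$
\begin{aligned}
d_\Delta(x,z;w)&=\inf\{\|x-x'\| : x'\in\mathcal X,\ p_w(x',z)\ne p_w(x,z)\},\\
g_w(s)&=y\,p_w(x,z)\,d_\Delta(x,z;w),\\
\ell(s;w)&=\max\{0,\,1-\|w\|\,g_w(s)\}.
\end{aligned}
$$

We set $\ell(s;0)=1$ and cap $d_\Delta$ at $2r$. With LR's choice of $r$, the cap matters only when the set above is empty, in which case their distance is undefined.

Write $\mathcal L_{0/1}(w)=\Pr[p_w(x,z)\ne y]$. Let $\mathcal L(w)$ and $\hat{\mathcal L}(w)$ be the expected and empirical values of $\ell$. A mistake forces $g_w\le0$, so $\mathcal L_{0/1}\le\mathcal L$. The learner returns a minimizer $\hat w$ of $\hat{\mathcal L}(w)+\lambda\|w\|^2$. As usual, all functions and suprema below are assumed measurable.

**Special cases.** In the *general-preference* model (GP), a user wants the label $z\in\{\pm1\}$ and will move a Euclidean distance of up to $2$ to obtain it. By convention, reaching the decision boundary suffices. GP includes standard strategic classification ($z=1$), adversarial users ($z=-y$), and LR's noisy-label model ($z$ a noisy copy of $y$).

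### 2.2 The published bound

Theorem 1 of LR asserts that for every GSC instance, every $D$, and every $\delta$, with probability at least $1-\delta$ the inequality

$$
\mathcal L_{0/1}(w)\le\hat{\mathcal L}(w)+\frac{8r\|w\|}{\sqrt m}
+\bigl(1+4r\|w\|\bigr)\sqrt{\frac{2\ln(4\|w\|/\delta)}{m}}
\tag{1}
$$

holds at $w=\hat w$. Both their argument and ours use the Rademacher complexity

$$
\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_i f(s_i),
$$

where the expectation is over the sample and independent uniform signs $\sigma_i$. The relevant class is $\mathcal G=\{g_w:w\neq0\}$.

## 3. Where the Published Bound Fails

Two obstacles determine what a correct statement can look like.

**Arbitrary utilities.** Suppose each user knows a peer with features $z$, and wants to move toward whichever label that peer receives:

$$
\tilde u_{h_w}(x',z)=h_w(z)\,\bar w^\top x',
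\qquad c(x,x')=\tfrac12\|x-x'\|^2 .
\tag{2}
$$

The peer may lie arbitrarily close to the decision boundary while the user herself has a large margin. The strategic hinge does not detect this.

**Proposition 1.** *For every $m$ and every $\lambda\in(0,1/2]$, there is an instance of (2) with $r=2$ in which, almost surely, minimizers exist and all of them satisfy*

$$
\|\hat w\|=1,\qquad \hat{\mathcal L}(\hat w)=0,\qquad \mathcal L_{0/1}(\hat w)=\tfrac12 .
$$

The proof is in Appendix B.1. For $m=10^4$ and $\delta=0.05$, the right side of (1) is below $0.43$, so (1) fails with probability one. Appendix A.1 gives a variant in the plane.

The example also locates the error in the original proof. That proof absorbs $p_w(x_i,z_i)$ into the random sign $\sigma_i$ and takes the strategic distances outside the supremum, although both depend on $w$. Its conclusion implies $\mathfrak R(\mathcal G)\le2r/\sqrt m$. In our example, $\mathfrak R(\mathcal G)=1$.

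**Small norms.** The last term of (1) is undefined when $\|w\|<\delta/4$. Excluding that range is not enough.

**Proposition 2.** *There are a non-strategic instance on the line and values of $m,\delta,\lambda$ for which, with probability at least $2\delta$, inequality (1) is well defined and false at $\hat w$.*

The proof is in Appendix B.2.

## 4. GSC: Corrected Bounds

We begin with a bound that assumes nothing about the responses, and then make its complexity term explicit.

### 4.1 Arbitrary responses

Let $\rho>0$ satisfy $|g_w(s)|\le\rho$ for all $w\neq0$ and all examples with $\|x\|\le r$. The choice $\rho=2r$ always works. Our analysis rests on the identity

$$
\ell(s;w)=1-\|w\|\min\{g_w(s),\,t_w\},
\qquad t_w=\min\{1/\|w\|,\ \rho\}\in[0,\rho].
\tag{3}
$$

The constant $1$ cancels from $\mathcal L-\hat{\mathcal L}$, and $\|w\|$ factors out. What remains is a margin truncated at a level in a bounded interval.

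**Theorem 1.** *For every GSC instance, every $D$, and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $w$ satisfy*

$$
\mathcal L_{0/1}(w)\le\mathcal L(w)\le\hat{\mathcal L}(w)
+\|w\|\left(2\,\mathfrak R(\mathcal G)+\frac{\rho}{\sqrt m}
+\rho\sqrt{\frac{2\ln(1/\delta)}m}\right).
$$

The proof is in Appendix B.3. It uses nothing about $p_w$ except that its values are $\pm1$, so any tie-breaking convention is allowed. As a bound on $\mathcal L-\hat{\mathcal L}$, its complexity term is tight up to a factor of two (Appendix A.2).

### 4.2 Isotropic responses

A natural way to exclude Proposition 1 is to require that user behavior single out no direction in feature space, other than those of $w$ and $x$.

**Definition 2.** An instance is *isotropic* if $\mathcal X$ is a ball centered at the origin or all of $\mathbb R^d$, and

$$
p_{aQw}(Qx,z)=p_w(x,z)
\qquad\text{for all } a>0 \text{ and all orthogonal } Q.
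$$

On such a domain, this includes every utility of the form $U(\bar w^\top x',z)$ with every cost that is a function of $\|x-x'\|$, provided ties are broken symmetrically. Indeed, applying $Q$ to $w$ and $x$ then applies $Q$ to the set of best responses. The side information is unrestricted, and $U$ need not be monotone or continuous. In particular, GP is isotropic.

**Lemma 1.** *Every isotropic instance satisfies $\mathfrak R(\mathcal G)\le\dfrac{\pi r}{2\sqrt m}$, for every $D$.*

The proof is in Appendix B.4. Together with Theorem 1, this restores the published inequality.

**Corollary 1.** *Suppose the instance is isotropic, or more generally that $\mathfrak R(\mathcal G)\le3r/\sqrt m$. With probability at least $1-\delta$, all $w$ satisfy*

$$
\mathcal L_{0/1}(w)\le\hat{\mathcal L}(w)+\frac{8r\|w\|}{\sqrt m}
+2r\|w\|\sqrt{\frac{2\ln(1/\delta)}m}.
\tag{4}
$$

*On this event, (1) holds exactly as printed whenever $4\|w\|\ge\delta^{3/4}$. It holds for all $w$ if $4\|w\|$ inside the logarithm is replaced by $\max\{1,4\|w\|\}$. For isotropic instances, the constant $8$ improves to $\pi+2$.*

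The proof is in Appendix B.5. Appendix A.3 verifies the more general hypothesis for non-Euclidean norm costs.

LR also state a sharper bound for their closed-form GP loss, assuming $r\ge2$. It has $4r$ in place of $8r$, and $1+2(r+2)\|w\|$ in front of the square root. This case needs only Theorem 1.

**Corollary 2.** *In GP with $\mathcal X=\mathbb R^d$ and $r\ge2$, with probability at least $1-\delta$, all $w$ satisfy*

$$
\mathcal L_{0/1}(w)\le\hat{\mathcal L}(w)+\frac{(3r+2)\|w\|}{\sqrt m}
+(r+2)\|w\|\sqrt{\frac{2\ln(1/\delta)}m}.
$$

The proof is in Appendix B.6. Since $3r+2\le4r$, LR's sharper bound follows, with the same proviso on the logarithm. The term that Rosenfeld and Rosenfeld (2024) had to restore does not arise in $\mathfrak R(\mathcal G)$, because after normalization the strategic shift no longer depends on $w$.

## 5. Conclusions

A large strategic margin means that predictions are stable under changes to a user's features. It need not mean that they are stable under changes to the classifier, and this is why the published theorem fails. Isotropy links the two kinds of stability. Under it, the published constants follow from a single Rademacher bound that covers all norms at once.

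Some of LR's models have side information that carries directions, namely noisy parameters, users "in the dark", and personalized previous experiences. We claim no explicit rate for these. We also do not address LR's separate noise-dependent refinement for noisy labels.

## A. Additional Results

### A.1 A counterexample in the plane

Proposition 1 uses dimension $m$, but high dimension is not the cause of the failure. Let $A_1,A_2,\dots$ enumerate the finite unions of intervals with rational endpoints, and let $u_1,u_2,\dots$ be distinct unit vectors in $\mathbb R^2$. Set $\tau_w(z)=1$ if $\bar w=u_k$ and $z\in A_k$ for some $k$, and $\tau_w(z)=-1$ otherwise.

In Appendix B.1, take $\mathcal X$ to be the disc of radius $2$, draw $z$ uniformly from $[0,1]$, and replace $h_w(z)$ by $\tau_w(z)$. The $z_i$ are almost surely distinct, so some $A_k$ contains exactly those with $y_i=1$. Then $\tau_{u_k}(z_i)=y_i$ for all $i$, and the rest of the proof is unchanged. This single instance satisfies the conclusion of Proposition 1 for every $m$.

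### A.2 The complexity term is needed

Take any instance in which $p_w$ depends only on $\bar w$, and any distribution of $(x,z)$. Let $y$ be an independent uniform sign, so that $\mathbb E g_w=0$. For $0<\|w\|\le1/\rho$ we have $\ell=1-\|w\|g_w$. Hence

$$
\mathbb E\sup_{w\ne0}\frac{\mathcal L(w)-\hat{\mathcal L}(w)}{\|w\|}
\ \ge\ \mathbb E\sup_{w\neq0}\frac1m\sum_i g_w(s_i)=\mathfrak R(\mathcal G),
$$

where the labels play the role of the random signs.

### A.3 Other norm costs

Consider GP on $\mathbb R^d$ with movement measured in a norm whose dual is $\|\cdot\|_*$. A user can change $\bar w^\top x$ by up to $\kappa(w)=2\|\bar w\|_*$. Assume $\kappa(w)\le r$ for all $w$, which is the analogue of $r\ge2$. As in Appendix B.6, $g_w=y(\bar w^\top x+z\kappa(w))$. Therefore

$$
m\,\mathfrak R(\mathcal G)\le\mathbb E\Bigl\|\sum_i\sigma_iy_ix_i\Bigr\|
+r\,\mathbb E\Bigl|\sum_i\sigma_iy_iz_i\Bigr|\le2r\sqrt m ,
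$$

and Corollary 1 applies.

## B. Proofs

We use two textbook results.

**Rademacher bound** (Mohri et al., 2018, Theorem 3.3, rescaled). If all $f\in\mathcal F$ take values in $[-\rho,\rho]$, then with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy

$$
\mathbb E f-\frac1m\sum_i f(s_i)\le2\,\mathfrak R(\mathcal F)+\rho\sqrt{\frac{2\ln(1/\delta)}m}.
$$

**Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). If $A\subset\mathbb R^m$ is bounded and $\phi_1,\dots,\phi_m:\mathbb R\to\mathbb R$ are $K$-Lipschitz, then

$$
\mathbb E_\sigma\sup_{a\in A}\sum_i\sigma_i\phi_i(a_i)\le K\,\mathbb E_\sigma\sup_{a\in A}\sum_i\sigma_ia_i .
$$

We also use $\mathbb E_\sigma\|\sum_i\sigma_iv_i\|\le(\sum_i\|v_i\|^2)^{1/2}$, which follows from Jensen's inequality.

### B.1 Proposition 1

Let $\mathcal X$ be the ball of radius $2$ in $\mathbb R^m$. Let $x=0$, let $z$ be uniform on the unit sphere, and let $y$ be an independent uniform sign. Every classifier then has error $1/2$.

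Completing the square in (2) shows that the unique response from any $x\in\mathcal X$ is the projection of $x+h_w(z)\bar w$ onto $\mathcal X$. This projection multiplies its argument by a positive scalar, so

$$
p_w(x,z)=\operatorname{sign}\bigl(\bar w^\top x+h_w(z)\bigr).
$$

At $x=0$ the prediction is $h_w(z)$ and the strategic distance is $1$. Thus $g_w(s)=y\,h_w(z)$, and

$$
\hat{\mathcal L}(w)+\lambda\|w\|^2\ \ge\ \max\{0,1-\|w\|\}+\lambda\|w\|^2\ \ge\ \lambda .
$$

Because $\lambda\le1/2$, the middle expression strictly decreases in $\|w\|$ on $[0,1]$ and strictly increases afterwards. So the second inequality is strict unless $\|w\|=1$.

Almost surely $z_1,\dots,z_m$ are linearly independent, so the equations $w^\top z_i=y_i$ have a solution. Its normalization has zero empirical loss and objective value $\lambda$. The minimum is therefore $\lambda$, and every minimizer has norm one and zero empirical loss. ∎

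### B.2 Proposition 2

Take $m=257$, $r=2^{m+3}$, $\delta=2^{-m-1}$, and any $\lambda\in(0,1/2]$. Let $\mathcal X=[-r,r]$, $\tilde u=0$, and $c(x,x')=|x-x'|$, so nobody moves. Let $x=r$ and let $y$ be a uniform sign. Then $\ell=\max\{0,1-ywr\}$, and every classifier has error $1/2$.

With probability $2^{-m}=2\delta$, all training labels are positive. The objective then strictly decreases for $w<1/r$ and strictly increases for $w>1/r$. Hence $\hat w=1/r$ and $\hat{\mathcal L}(\hat w)=0$. Since $4\|\hat w\|/\delta=1$, the right side of (1) equals $8/\sqrt{257}<1/2$. ∎

### B.3 Theorem 1

The case $w=0$ is trivial. Let $\mathcal T$ be the class of constant functions with values in $[0,\rho]$, and set

$$
\mathcal F=\{-\min\{g,t\} : g\in\mathcal G,\ t\in\mathcal T\}.
$$

Since $-\min\{g,t\}=\tfrac12|g-t|-\tfrac12(g+t)$, contraction and the symmetry of the signs give

$$
\mathfrak R(\mathcal F)\le\tfrac12\mathfrak R(\mathcal G-\mathcal T)+\tfrac12\mathfrak R(\mathcal G+\mathcal T)
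=\mathfrak R(\mathcal G)+\mathfrak R(\mathcal T).
$$

Moreover,

$$
\mathfrak R(\mathcal T)=\frac\rho m\,\mathbb E\max\Bigl\{0,\sum_i\sigma_i\Bigr\}
=\frac{\rho}{2m}\,\mathbb E\Bigl|\sum_i\sigma_i\Bigr|\le\frac{\rho}{2\sqrt m}.
$$

By (3), each $w\ne0$ has $\ell(\cdot\,;w)=1+\|w\|f$ for some $f\in\mathcal F$. Apply the Rademacher bound to $\mathcal F$, whose values lie in $[-\rho,\rho]$, and multiply by $\|w\|$. ∎

### B.4 Lemma 1

*The signed margin is 1-Lipschitz in $x$.* Fix $w,z,y$ and two points $x,x'\in\mathcal X$. If they receive the same prediction, their strategic distances are distances to the same set, and so differ by at most $\|x-x'\|$. Otherwise, the segment between them contains a point in the closure of both prediction regions. Their strategic distances then sum to at most $\|x-x'\|$. Capping at $2r$ preserves both conclusions.

*It depends on $w$ only through an angle.* Fix the sample and write $x_i=\|x_i\|v_i$ with $\|v_i\|=1$. Let $\theta_i(w)\in[0,\pi]$ be the angle between $w$ and $v_i$. Define

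$$
\xi_i(\theta)=\|x_i\|(e_1\cos\theta+e_2\sin\theta)\in\mathcal X,
\qquad
\phi_i(\theta)=g_{e_1}(\xi_i(\theta),z_i,y_i),
$$

where $e_1,e_2$ are standard basis vectors, and $e_2=0$ if $d=1$. By the first step, $\phi_i$ is $r$-Lipschitz. The pairs $(\bar w,x_i)$ and $(e_1,\xi_i(\theta_i(w)))$ have the same Gram matrix, so an orthogonal map carries one to the other. Isotropy gives $g_w(s_i)=\phi_i(\theta_i(w))$.

*Angles have small complexity.* Let $\gamma$ be a standard Gaussian vector. The hyperplane normal to $\gamma$ separates two vectors at angle $\theta$ with probability $\theta/\pi$, as one sees by projecting onto their span. Hence

$$
\theta_i(w)=\frac\pi2-\frac\pi2\,\mathbb E_\gamma\bigl[\operatorname{sign}(\gamma^\top w)\operatorname{sign}(\gamma^\top v_i)\bigr].
$$

The constant term contributes zero in expectation over $\sigma$. By contraction,

$$
\mathbb E_\sigma\sup_w\sum_i\sigma_ig_w(s_i)
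\le r\,\mathbb E_\sigma\sup_w\sum_i\sigma_i\theta_i(w)
\le\frac{\pi r}2\,\mathbb E_\gamma\mathbb E_\sigma\Bigl|\sum_i\sigma_i\operatorname{sign}(\gamma^\top v_i)\Bigr|
\le\frac{\pi r}2\sqrt m .
$$

Divide by $m$ and average over the sample. ∎

### B.5 Corollary 1

Apply Theorem 1 with $\rho=2r$. The hypothesis $\mathfrak R(\mathcal G)\le3r/\sqrt m$ gives (4), and Lemma 1 gives the constant $\pi+2$.

If $4\|w\|\ge\delta^{3/4}$, then $\ln(1/\delta)\le4\ln(4\|w\|/\delta)$. The last term of (4) is then at most $4r\|w\|\sqrt{2\ln(4\|w\|/\delta)/m}$, which yields (1). The version for all $w$ follows from $\ln(1/\delta)\le\ln(\max\{1,4\|w\|\}/\delta)$. ∎

### B.6 Corollary 2

A user obtains the label $z$ if $z\bar w^\top x>-2$, and does not if $z\bar w^\top x<-2$. The two prediction regions are therefore separated by the hyperplane $\bar w^\top x+2z=0$. For $\|x\|\le r$ this gives

$$
g_w(s)=y(\bar w^\top x+2z),\qquad |g_w(s)|\le r+2\le2r .
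$$

The term $2yz$ does not depend on $w$, so

$$
\mathfrak R(\mathcal G)=\frac1m\,\mathbb E\Bigl\|\sum_i\sigma_iy_ix_i\Bigr\|\le\frac r{\sqrt m}.
$$

Apply Theorem 1 with $\rho=r+2$. ∎
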